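\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On Attaining the Storage--Download Bound of\\ Private Information Retrieval with Arbitrary Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-round, zero-error private information retrieval from $N$ non-colluding databases, as the number of messages tends to infinity. The codes may be nonlinear, may encode the messages jointly, and may have any message length. If the total storage is $s$ times the size of the data, $1<s\le N$, then the download is asymptotically at least $s/(s-1)$ messages. We determine, for every $N$, exactly when this bound can be attained: this is possible if and only if $s$ times the identity operator is a sum of $N$ orthogonal projections. For every $N\ge4$ the condition fails on infinitely many disjoint intervals. The main result is the converse on these intervals. Its proof uses pseudo messages to extract a family of Hermitian matrices from an arbitrary code that meets the bound. The exact download cost inside the intervals is not determined here.
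\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{chor}, a user obtains one of $K$ messages from $N$ databases, and no single database learns which one. The minimum download is known when all databases store everything \cite{sunjafar}. Tian \cite{tian} asked how it depends on the available storage when nothing is assumed about the storage code. He determined one extreme point of the tradeoff and approximated the other. He also found, for $N=K=2$, that auxiliary \emph{pseudo messages} improve the outer bound, and suggested that a precise answer would need non-Shannon type arguments.

Let $s$ be the total storage divided by the size of the data, and let $d$ be the total download divided by the size of a message. For large $K$, one curve recurs throughout the literature:
\begin{align}
\frac1s+\frac1d=1.\label{eq:curve}
\end{align}
Chan, Ho and Yamamoto \cite{chan} derived it as an outer bound for a class of linear schemes with separately encoded messages. Maximum distance separable codes meet it at $s=N/j$ \cite{chan,banawan,tajeddine}, and uncoded storage meets it at integer $s$ \cite{attia}. Banawan, Arasli and Ulukus \cite{hybrid} reached all fractions $s=i/j$ with $j<i\le N$, and asked whether the finite-$K$ form of the curve can be reached at every storage level.

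For unrestricted codes much less is available. Guo, Zhou and Tian \cite{guo} strengthened the bounds of \cite{tian} and approximated the tradeoff within a factor of two, regime by regime. The restrictions matter: for finite $K$, joint encoding can outperform separate encoding \cite{suntian} (see also \cite{xu}), and nonlinear codes can outperform linear ones \cite{multiround,tsc}.

In this work we find all the points of (\ref{eq:curve}) that arbitrary codes can achieve as $K\to\infty$. Let $\Sigma_N$ be the set of numbers $\sigma$ such that $\sigma I$ is a sum of $N$ orthogonal projections, a set computed by Kruglyak, Rabanovich and Samoilenko \cite{krs1}. We first check that (\ref{eq:curve}) is an outer bound for all codes (Theorem \ref{thm:outer}), and that linear codes achieve it on $\Sigma_N$ (Theorem \ref{thm:inner}). The main result, Theorem \ref{thm:main}, states that at every other storage level all codes stay a positive distance away from the curve. With four databases, for example, the curve is achievable precisely at $s=2$ and at the points $s=2\pm2/j>1$, $j=1,2,\ldots$.

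The difficulty is that the gaps of $\Sigma_N$ are a fact of linear algebra, whereas a general code has no subspaces, and its random variables need not have extractable common information. We show that privacy and equality in (\ref{eq:curve}) together force an invertible operation that each database can perform on its own. Long chains of pseudo messages turn this operation into a polymatroid, and the polymatroid yields Hermitian matrices through the solution of Horn's problem. Pseudo messages are the conditional copies of Zhang and Yeung \cite{zy}. Tian \cite{tianregen} has recently used them to prove a tight converse for regenerating codes. Other borrowed ideas are credited where they appear.

\section{Problem Definition}

\subsection{Codes and Costs}

We use the model of \cite{tian}. The messages $W=(W_1,\ldots,W_K)$ are independent and uniform on $\mathcal X^L$. Database $n$ stores an arbitrary function $S_n\in\mathcal S_n$ of $W$. To retrieve $W_k$, the user draws a key $\mathsf F$, uniform on a finite set and independent of $W$, and sends database $n$ a query $Q_n^{[k]}$ determined by $(k,\mathsf F)$. The answer $A_n^{[k]}$ is a function of $(Q^{[k]}_n,S_n)$, and its length is a function of the query. There are two requirements.
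\begin{enumerate}[itemsep=0pt]
\item \textbf{Correctness:} $W_k$ is a function of $(A^{[k]}_{1:N},\mathsf F)$.
\item \textbf{Privacy:} for each $n$, the distribution of $Q_n^{[k]}$ does not depend on $k$.
\end{enumerate}
All sizes and entropies are measured in units of $L\log_2|\mathcal X|$ bits, so that $H(W_k)=1$. Let $\alpha$ be the storage size and $\beta$ the expected answer size, each averaged over the databases. The converse proofs use only
\begin{align*}
\sum_nH(S_n)\le N\alpha,\qquad \sum_nH(A_n^{[k]}|\mathsf F)\le N\beta .
\end{align*}

\begin{definition}
Fix $N\ge2$. A pair $(s,d)$ is achievable if there is a sequence of codes with $K\to\infty$, $\limsup N\alpha/K\le s$ and $\limsup N\beta\le d$. The least such $d$ is denoted $D_N(s)$, with $D_N(s)=\infty$ if there is none.
\end{definition}

The alphabets and $L$ may vary arbitrarily along the sequence. The set of achievable pairs is closed, by a diagonal argument.

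\subsection{Sums of Projections}

Put $\Sigma_2=\{0,1,2\}$ and $\Sigma_3=\{0,1,\frac32,2,3\}$. For $N\ge4$, let $\sigma_0=0$, $\sigma_1=1$, $\sigma_{j+2}=1+1/(N-1-\sigma_j)$, and
\begin{align}
\Sigma_N=\{\sigma_j\}_{j\ge0}\cup\left[\frac{N-\sqrt{N^2-4N}}2,\frac{N+\sqrt{N^2-4N}}2\right]\cup\{N-\sigma_j\}_{j\ge0}.\label{eq:sigma}
\end{align}
The $\sigma_j$ increase to the left endpoint of the interval. Thus $\Sigma_N$ is closed, contains $1$ and $N-1$, and is invariant under $\sigma\mapsto N-\sigma$. We use the following known facts. The operator $\sigma I$ is a sum of $N$ orthogonal projections on some nonzero complex Hilbert space if and only if $\sigma\in\Sigma_N$ \cite{krs1}. If $\sigma\in\Sigma_N$ is rational, the space can be taken finite dimensional \cite{krs2}.

\section{The Bound and the Codes That Attain It}

\subsection{An Outer Bound for Arbitrary Codes}

\begin{theorem}\label{thm:outer}
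For $1<s\le N$ we have $D_N(s)\ge s/(s-1)$.
\end{theorem}

We also need to know what equality entails. For a finite random variable $Z$ jointly distributed with $W$, and a key $\mathsf F$ independent of $(W,Z)$, let
\begin{align*}
v(Z)=\frac{H(W|Z)}K,\qquad a(Z)=\sum_nH(A_n^{[k]}|Z,\mathsf F).
\end{align*}
By privacy, $a(Z)$ does not depend on $k$. Call $Z$ \emph{$\lambda$-regular} if
\begin{align}
\sum_nI(V;S_n|Z)\le\lambda I(V;W|Z)\quad\text{for every random variable }V.\label{eq:regular}
\end{align}
This is an entropic inequality of Brascamp--Lieb type \cite{carlen}.

\begin{lemma}\label{lem:stable}
Suppose a sequence of codes achieves $(s,d)$, with $1<s\le N$ and $d=s/(s-1)$. Let $Z$ be any sequence of random variables with $v(Z)\to1$. Then $a(Z)\to d$. Moreover, $Z$ can be extended to an $(s+o(1))$-regular variable $C=(Z,Z')$ with $v(C)\to1$.
\end{lemma}

Theorem \ref{thm:outer} and Lemma \ref{lem:stable} are proved together in Appendix \ref{app:outer}.

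\subsection{Linear Codes from Projections}

\begin{theorem}\label{thm:inner}
If $s\in\Sigma_N$ and $s>1$, then $D_N(s)=s/(s-1)$. For rational $s$ this value is achieved by linear codes with separately encoded messages whose length does not depend on $K$.
\end{theorem}

\begin{proof}
The rationals are dense in $\Sigma_N$, so let $s$ be rational. Write $sI_m=\sum_nu_nu_n^*$, where $u_n$ is an $m\times r_n$ matrix with $u_n^*u_n=I$. Then $\sum_nr_n=sm$. Put $U=(u_1\cdots u_N)$ and $m'=(s-1)m$. Choose $B=(b_1\cdots b_N)$ with $m'$ orthonormal rows and $B^*B=I-U^*U/s$. Then $b_n^*b_n=(1-1/s)I$, and the matrices $G_n=b_nu_n^*$ satisfy
\begin{align*}
\sum_nG_n=0,\qquad\sum_nG_n^*G_n=(s-1)I_m,\qquad\sum_nG_nG_n^*=I_{m'}.
\end{align*}
Let $X\subseteq\mathbb C^m$ be a subspace, let $X'=\sum_nG_nX$, and let $\Pi,\Pi'$ be the projections onto them. As in operator scaling \cite{gurvits},
\begin{align*}
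\frac{m'}m\dim X=\sum_n\tr(\Pi'G_n\Pi G_n^*)\le\dim X'.
\end{align*}
This inequality for all $X$ says that $(G_n)$ is a semistable representation of the $N$-arrow Kronecker quiver. By \cite{king,dw}, semistability implies that there are positive integers $p,q$ with $mp=m'q$, and $p\times q$ matrices $C_n$, such that the linear map $x\mapsto\sum_nG_nxC_n$ on $m\times p$ matrices is invertible.

The entries of all $u_n^*,b_n,C_n$ and the inverse of the determinant of this map generate a finitely generated ring. Its quotient by a maximal ideal is a finite field. Over that field $\sum_nb_nu_n^*=0$ still holds, and the map is still invertible.

Let each $W_k$ be an $m\times p$ matrix over this field. Database $n$ stores $u_n^*W_k$ for every $k$. The queries have the usual additive form \cite{chan,tajeddine}. The user draws independent uniform $p\times q$ matrices $R_1,\ldots,R_K$ and sends them to database $n$, with $C_n$ added to $R_k$. Each query is uniform, so the code is private. The answer is
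\begin{align*}
A_n^{[k]}=u_n^*\sum_jW_jR_j+u_n^*W_kC_n ,
\end{align*}
and $\sum_nb_nA_n^{[k]}=\sum_nG_nW_kC_n$ determines $W_k$. Finally, $N\alpha/K=s$ and $N\beta=smq/(mp)=s/(s-1)$.
\end{proof}

\section{A Strict Outer Bound via Pseudo Messages}

Our main result is that no code of any kind reaches another point of the curve.

\begin{theorem}\label{thm:main}
Let $N\ge2$ and $1<s\le N$. If $s\notin\Sigma_N$, then $D_N(s)>s/(s-1)$. Equivalently, there are $\epsilon>0$ and $K_0$, depending only on $N$ and $s$, such that every code with $K\ge K_0$ and $N\alpha\le(s+\epsilon)K$ has
\begin{align*}
N\beta\ge\frac s{s-1}+\epsilon .
\end{align*}
\end{theorem}

\begin{corollary}
For $1<s\le N$, the equality $D_N(s)=s/(s-1)$ holds if and only if $sI$ is a sum of $N$ orthogonal projections.
\end{corollary}

In particular, the download $1+s^{-1}+\cdots+s^{-(K-1)}$ considered in \cite{hybrid} is impossible when $s\notin\Sigma_N$ and $K$ is large. The rest of this section sets out the steps of the proof, and the details are in Appendices \ref{app:arrays}--\ref{app:main}. Throughout, we fix a sequence of codes achieving $(s,d)$ with $d=s/(s-1)$, and we assume for a contradiction that $s\notin\Sigma_N$.

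\subsection{Balanced Arrays}

By running each code on many independent blocks with the same queries, we may assume $L\log_2|\mathcal X|\to\infty$. Fix a non-principal ultrafilter on the sequence. From now on a random variable means a sequence of finite random variables, one for each code. Every information quantity is conditioned on a variable called the \emph{context}, is normalized as before, and is then replaced by its limit along the ultrafilter. Thus $H(X|Y)=0$ means that this entropy is negligible compared with one message. We use three operations.
\begin{itemize}[itemsep=0pt]
\item A \emph{pseudo copy} of $X$ over $Y$ is a new variable $X'$ such that, given the context, $(X',Y)$ has the distribution of $(X,Y)$, and $X'$ is conditionally independent of all earlier variables given $Y$.
\item The context may be \emph{enlarged} by a variable that has zero mutual information with the tuple of all arrays (defined below) in use. This changes none of their entropies.
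\item Suppose a construction with a parameter $r$ satisfies finitely many entropy relations, with errors that vanish as $r\to\infty$. \emph{Diagonalizing}, that is, letting $r$ grow slowly along the sequence, makes the relations exact.
\end{itemize}

An \emph{array} is a tuple $U=(U_1,\ldots,U_N)$ with $H(U)<\infty$. The array $(U,V)$ has components $(U_n,V_n)$. We write $X\preceq U$ if $H(X_n|U_n)=0$ for every $n$.

\begin{definition}
An array $U$ is contractive if $\sum_nI(Z;U_n)\le sI(Z;U)$ for every $Z$. It is balanced if, in addition, $\sum_nH(U_n)=sH(U)$.
\end{definition}

Taking $Z=U$ shows that a contractive array always has $\sum_nH(U_n)\le sH(U)$. The following rules resemble those for the predimension in Hrushovski's amalgamation method \cite{hrushovski}.

\begin{lemma}\label{lem:rules}
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $U$ is contractive, so is every $X\preceq U$. If also $I(D;U)=0$, then $U$ remains contractive when $D$ is added to the context.
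\item If $U$ is balanced, then $\sum_nH(U_n|D)\ge sH(U|D)$ for every $D$.
\item If $U,V$ are balanced and $(U,V)$ is contractive, then $(U,V)$ is balanced, $H(U_n|V_n)=H(U_n|V)$ for all $n$, and $\sum_nH(U_n|V)=sH(U|V)$.
\item If $X,U,V$ are balanced, $X\preceq U$, $X\preceq V$ and $I(U;V|X)=0$, then $(U,V)$ is balanced.
\end{enumerate}
\end{lemma}

\subsection{A Hidden Invertible Operation}

Privacy allows a query for one message to be completed to a retrieval of another. Doing so at each database in turn produces the following configuration, which is all that we need from the codes.

\begin{lemma}\label{lem:config}
For a suitable context there are arrays $A,T,B^1,\ldots,B^N$ such that $(A,T,B^1,\ldots,B^N)$ is contractive and
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $T$, $(A,T)$ and every $B^n$ are balanced;
\item $B^n_n=A_n$ and $I(B^n;T)=0$ for every $n$;
\item $H(A)=\sum_nH(A_n)>0$.
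\end{enumerate}
\end{lemma}

Three properties of balanced arrays let us simplify this configuration. The first says that their approximate common parts, in the sense of G\'acs and K\"orner \cite{gk}, can be taken balanced.

\begin{lemma}\label{lem:meet}
Let $U,V$ be balanced with $(U,V)$ contractive, and let $X^0\preceq U$ and $X^0\preceq V$. After enlarging the context, there is a balanced $X$ with $X^0\preceq X$, $X\preceq U$ and $X\preceq V$.
\end{lemma}

The other two use the assumption $s\notin\Sigma_N$.

\begin{lemma}\label{lem:two}
We have $s<N-1$. Moreover, let $U,V$ be balanced with $(U,V)$ contractive. If $H(U_n|V)=0$ for two values of $n$, then $H(U|V)=0$.
\end{lemma}

\begin{lemma}\label{lem:split}
Let $P,T,E$ be balanced, with $I(P;T)=0$ and $T\preceq E\preceq(P,T)$. Suppose $H(P_\ell|E_\ell)=0$ for some $\ell$. After enlarging the context, there is a balanced $Y\preceq P$ with $H(Y|E)=H(E|Y,T)=0$.
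\end{lemma}

The outcome is an array $T$ that acts invertibly and nontrivially on another array, separately at each database. For a linear code one may think of $Y'=Y+T$.

\begin{lemma}\label{lem:action}
There are balanced arrays $T,Y,Y'$ such that $I(Y;T)=I(Y';T)=0$,
\begin{align*}
Y'\preceq(Y,T),\qquad Y\preceq(Y',T),\qquad H(Y'|Y)=H(Y|Y')>0 .
\end{align*}
\end{lemma}

\subsection{From Pseudo Messages to Projections}

A tensor product with a uniform matroid is known to force Ingleton's inequality \cite{berczi}. The operation in Lemma \ref{lem:action} plays a similar role here.

A \emph{view} is the output of a channel whose input is $T$; the channel may depend on the context. Different views are always generated independently given $T$. The components $T_n$ are views, and so is the constant, denoted $\circ$. A view $Z$ is \emph{dominated} by views $Z_1,Z_2$ if there is a constant $\Lambda<\infty$ such that
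\begin{align}
I(V;T|Z)\le\Lambda\big[I(V;T|Z_1)+I(V;T|Z_2)\big]\quad\text{for every view }V.\label{eq:dom}
\end{align}
A \emph{polymatroid} is a monotone submodular set function $\varphi$ with $\varphi(\emptyset)=0$. A set $\mathcal Z$ \emph{spans} $Z$ if $\varphi(\mathcal Z\cup\{Z\})=\varphi(\mathcal Z)$. Spanning is transitive.

\begin{lemma}\label{lem:poly}
There is a polymatroid $\varphi$ on the finite sets of views such that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\{Z_1,Z_2\}$ spans every view that it dominates, and $\varphi(T)=0$;
\item $\varphi(\circ)>0$ and $\sum_n\varphi(T_n)\le(N-s)\varphi(\circ)$;
\item for every $\eta>0$ there is $\delta>0$ such that $I(Z;T)\le\delta$ implies $\varphi(Z)\ge\varphi(\circ)-\eta$.
\end{enumerate}
\end{lemma}

The last lemma concerns ordinary finite polymatroids. For a polymatroid $\varphi$ on a finite set $\Omega$ with $\varphi(\Omega)=1$, its Lov\'asz extension to $\xi\in\mathbb R^\Omega$ is
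\begin{align*}
G(\xi)=\int_0^\infty\varphi(\{\xi\ge\tau\})\,d\tau+\int_{-\infty}^0\big[\varphi(\{\xi\ge\tau\})-1\big]\,d\tau .
\end{align*}

\begin{lemma}\label{lem:hive}
Let $\varphi$ and $G$ be as above, and let $\Omega_1,\ldots,\Omega_N$ partition $\Omega$. Let $1\le\kappa_-<\kappa<\kappa_+$, where $(\kappa_-,\kappa_+)$ is disjoint from $\Sigma_N$. Let $\omega_0\in\mathbb R^\Omega$ and $\omega_n=\omega_{n-1}+\kappa\one_{\Omega_n}$. If
\begin{align}
G\big(\omega_{n-1}+(\kappa-1)\one_{\Omega_n}\big)\le G(\omega_{n-1})+\epsilon,\qquad n=1,\ldots,N,\label{eq:flat}
\end{align}
then $\sum_n\varphi(\Omega_n)\ge\kappa_+\left(1-\frac{N\epsilon}{\kappa-\kappa_-}\right)$.
\end{lemma}

Since $\omega_N=\omega_0+\kappa$, these weights form a closed polygon up to translation. To finish the proof, we let $(\kappa_-,\kappa_+)$ be the gap of $\Sigma_N$ containing $N-s$, and use the contractivity of $T$ to construct such a polygon out of views. Lemmas \ref{lem:poly} and \ref{lem:hive} then give $N-s\ge\kappa_+$, a contradiction. The passage from a semistable configuration to a polygon, and then to Hermitian matrices, is modeled on the work of Kapovich, Leeb and Millson on buildings \cite{klm}.

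\section{Conclusion}

For every number of databases, and with no restriction on the codes in the model of \cite{tian}, the curve $1/s+1/d=1$ is asymptotically achievable exactly at the storage levels $s>1$ in $\Sigma_N$. Nonlinear and joint encoding help for finite $K$, but they add no point to this set. The proof gives no explicit value for the constant $\epsilon$ in Theorem \ref{thm:main}. A natural conjecture is that space sharing between the two endpoints is optimal in every gap of $\Sigma_N$ above $N/(N-1)$. We have not proved this, since our argument relies on exact equality in the outer bound.

\appendix

\section{Proof of Theorem \ref{thm:outer} and Lemma \ref{lem:stable}}\label{app:outer}

In this appendix entropies are ordinary normalized entropies. Consider codes achieving $(s,d)$ with $d<\infty$.

\emph{Step 1: repeated retrievals are correlated.} Let $m=\lfloor K^{1/3}\rfloor$. Draw independent uniform indices $\theta_1,\ldots,\theta_m$. In batch $i$, retrieve $W_{\theta_i}$ a total of $m$ times with independent keys. Let $Y^i_n$ be the answers of database $n$ in batch $i$, and let $Y_n=(Y_n^1,\ldots,Y_n^m)$. The indices and keys are independent of $(W,Z)$, and we condition on them throughout. Define
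\begin{align*}
y(Z)=\frac1{m^2}\sum_nH(Y_n|Z)\le a(Z),\qquad c(Z)=y(Z)-\frac1{m^2}H(Y|Z).
\end{align*}
Let $Z^i$ consist of $Z$ and the first $i$ batches, with their indices and keys. By privacy, the queries to one database in a batch are independent of each other and of the index. Each of its answers in batch $i$, given $Z^{i-1}$ and its earlier answers, therefore has at least the entropy of a fresh answer given $Z^i$. Hence
\begin{align*}
\sum_nH(Y^i_n|Z^{i-1})\ge m\,a(Z^i).
\end{align*}
All $m$ retrievals in batch $i$ determine $W_{\theta_i}$, so
\begin{align*}
H(Y^i|Z^{i-1})\le m\,a(Z^{i-1})-(m-1)H(W_{\theta_i}|Z^{i-1})\le m\,a(Z^{i-1})-(m-1)v(Z^{i-1}).
\end{align*}
Subtract and sum over $i$. The terms in $a$ telescope, and $v(Z^i)\ge v(Z)-m^2N\beta/K$. We obtain, uniformly in $Z$,
\begin{align}
c(Z)\ge v(Z)-o(1).\label{eq:probe}
\end{align}

\emph{Step 2: regularity passes to the answers.} If $Z$ is $\lambda$-regular, it remains so given the independent indices and keys. For any $V$, let $V'$ be a conditionally independent copy of $V$ given $(Y,Z)$. Then
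\begin{align}
\sum_nI(V;Y_n|Z)\le\sum_nI(V';S_n|Z)\le\lambda I(V';W|Z)=\lambda I(V;Y|Z).\label{eq:inherit}
\end{align}

\emph{Step 3: a filtration.} We imitate the Harder--Narasimhan filtration \cite{hn}. Fix a grid $N=\lambda_0>\lambda_1>\cdots>\lambda_r=1$ with steps at most $\delta$. Let $Z_0=Z$, where $v(Z)\to1$. Every variable is $N$-regular. For $0<i<r$, let $Z_i=(Z_{i-1},V_i)$, where $V_i$ maximizes
\begin{align}
\sum_nI(V;S_n|Z_{i-1})-\lambda_iI(V;W|Z_{i-1}).\label{eq:max}
\end{align}
The objective is the expectation of a continuous function of a posterior distribution on a finite set, so a finite maximizer exists by Carath\'eodory's theorem. By maximality and the chain rule, $Z_i$ is $\lambda_i$-regular. Finally let $V_r=W$ and $Z_r=(Z_{r-1},W)$. The expression (\ref{eq:max}) is nonnegative at $V_i$ for every $i$; for $i=r$ this is because $S_{1:N}$ determines $W$.

Put $\pi_i=v(Z_{i-1})-v(Z_i)$. Then $\sum_i\pi_i=1-o(1)$, and the chain rule gives
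\begin{align}
\sum_i\lambda_i\pi_i\le\frac1K\sum_nH(S_n)\le s+o(1).\label{eq:storage}
\end{align}
Let $g(\lambda)=\lambda/(\lambda-1)$. By (\ref{eq:inherit}), $y(Z_{i-1})-y(Z_i)\ge g(\lambda_{i-1})[c(Z_{i-1})-c(Z_i)]$. Sum by parts. Since $g(\lambda_i)$ increases with $i$ and $c(Z_r)=v(Z_r)=0$, the bound (\ref{eq:probe}) gives
\begin{align*}
a(Z)\ge y(Z_0)\ge\sum_ig(\lambda_{i-1})\pi_i-o(1).
\end{align*}
Now use (\ref{eq:storage}) and the identity $(s-1)^2[g(\lambda)-g(s)]=s-\lambda+(\lambda-s)^2/(\lambda-1)$. The result is
\begin{align}
(s-1)^2\big[a(Z)-g(s)\big]\ge\frac1N\sum_i\pi_i(\lambda_{i-1}-s)^2-\delta-o(1).\label{eq:jensen}
\end{align}
Since $a(Z)\le N\beta$ and $\delta$ is arbitrary, Theorem \ref{thm:outer} follows, and so does $a(Z)\to d$ when $d=g(s)$.

In that case, let $j$ be the largest index with $\lambda_j\ge s+\delta^{1/3}$, or $j=0$ if there is none. Then $Z_j$ is $(s+\delta^{1/3}+\delta)$-regular, and (\ref{eq:jensen}) gives $\sum_{i\le j}\pi_i\le N\delta^{1/3}+o(1)$. Take $C=Z_j$ and let $\delta\to0$ slowly. \qed

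\section{Proof of Lemmas \ref{lem:rules}--\ref{lem:action}}\label{app:arrays}

\begin{proof}[Proof of Lemma \ref{lem:rules}]
(i) Let $Z'$ be a pseudo copy of $Z$ over $X$. Then
\begin{align*}
\sum_nI(Z;X_n)\le\sum_nI(Z';U_n)\le sI(Z';U)\le sI(Z;X).
\end{align*}
If $I(D;U)=0$, then $\sum_nI(Z;U_n|D)\le\sum_nI(Z,D;U_n)\le sI(Z,D;U)=sI(Z;U|D)$.

(ii) Subtract $\sum_nI(D;U_n)\le sI(D;U)$ from $\sum_nH(U_n)=sH(U)$.

(iii) By contractivity and (ii),
\begin{align*}
sH(U,V)\ge\sum_n\big[H(V_n)+H(U_n|V_n)\big]\ge sH(V)+\sum_nH(U_n|V)\ge sH(U,V),
\end{align*}
so equality holds throughout.

(iv) We have $I(U_n;V_n)\ge H(X_n)$ and $I(U;V)=H(X)$. Hence
\begin{align*}
\sum_nI(Z;V_n|U_n)\le\sum_n\big[I(Z,U;V_n)-H(X_n)\big]\le sI(Z,U;V)-sH(X)=sI(Z;V|U).
\end{align*}
Adding $\sum_nI(Z;U_n)\le sI(Z;U)$ shows that $(U,V)$ is contractive. Now apply (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:config}]
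Apply Lemma \ref{lem:stable} with $Z=W_1$ to obtain $C$. For each code choose $k$ with $H(W_k|C)\ge v(C)$. Let $A$ be the answers in a retrieval of $W_k$ with a fresh key. For each $n$, let $B^n$ be the answers in a retrieval of $W_1$ whose key is drawn conditionally on producing the same query to database $n$. By privacy this key is well defined and uniform, and $B^n_n=A_n$. Repeat the whole experiment with independent keys to get $\tilde A,\tilde B^1,\ldots,\tilde B^N$, and put $T=(\tilde B^1,\ldots,\tilde B^N)$. Note that $T$ contains $\tilde A$, and so determines $W_k$.

The context consists of $C$ and all the keys. The joint array is contractive by (\ref{eq:inherit}).

Given the desired message, the answers of a retrieval have entropy at most $d-1=d/s$. Since $C$ contains $W_1$, we have $H(B^n)\le d/s$. Also $\sum_jH(B^n_j)=d$, because $a(C)\to d$. So $B^n$ is balanced, as is $\tilde B^n$, and then $T$ is balanced by Lemma \ref{lem:rules}(iii).

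Next apply Lemma \ref{lem:stable} to the variable formed by $C$, $T$ and the keys of the second experiment. It gives
\begin{align*}
\sum_jH(A_j|T)=\sum_jH(B^n_j|T)=d .
\end{align*}
For $X=A$ or $X=B^n$ we therefore have $sH(X,T)\ge\sum_jH(X_j,T_j)\ge sH(T)+d$, while $H(X|T)\le d/s$. Thus $(X,T)$ is balanced and $H(X|T)=d/s$. This proves (i) and (ii). Finally,
\begin{align*}
H(A)\ge H(W_k)+H(A|T)=1+d/s=d=\sum_nH(A_n).\tag*{\qedhere}
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:meet}]
Consider all enlargements of the context, and all arrays $X$ with $X^0\preceq X$, $X\preceq U$ and $X\preceq V$. Diagonalizing, choose one that maximizes $\sum_nH(X_n)$. The array $X$ is contractive, so it suffices to prove $sH(X)\le\sum_nH(X_n)$. Replace $U,V$ by $(U,X),(V,X)$. This changes no entropy, and makes $X$ an exact part of both.

Starting from $(U^0,V^0)=(U,V)$, take alternating pseudo copies to form a Markov chain $U^0,V^0,U^1,V^1,\ldots,U^r$ in which every $(U^j,V^j)$ and $(U^{j+1},V^j)$ is distributed as $(U,V)$. By Lemma \ref{lem:rules}(iv) the whole chain is a balanced array. Every member contains the same $X$, so Lemma \ref{lem:rules}(iii) gives
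\begin{align}
sH(X)\le sI(U^r;U)=\sum_nI(U^r_n;U).\label{eq:meet}
\end{align}
By data processing,
\begin{align*}
I(U^r_n;U)\le I(U^r_n;V)=I(U^r_n;U,V)\le I(U^r_n;U^1)=I(U_n^{r-1};U).
\end{align*}
These quantities thus have a common limit $\mu_n$ as $r\to\infty$. By Lemma \ref{lem:rules}(iii), $I(U^r_n;U_n)$ and $I(U_n^r;V_n)$ also tend to $\mu_n$, and hence so does $I(U_n^r;U_n,V_n)$.

We use the strong functional representation lemma \cite{sfrl}. For finite random variables $\xi,\zeta$ it provides a finite $R$ independent of $\xi$, and a function $\hat\zeta$ of $(\xi,R)$, such that $(\xi,\hat\zeta)$ is distributed as $(\xi,\zeta)$ and, in bits,
\begin{align*}
H(\hat\zeta|R)\le I(\xi;\zeta)+\log_2(I(\xi;\zeta)+1)+4 .
\end{align*}
Apply it for each value of the context, with $\xi=(U_n,V_n)$ and $\zeta=U^r_n$, and call the results $R_n$ and $\hat X_n$. Take the $R_n$ independent, and enlarge the context by them. The last two terms vanish after normalization, because $L\log_2|\mathcal X|\to\infty$. In the new context,
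\begin{align*}
H(\hat X_n)\le I(U_n^r;U_n,V_n),\qquad I(\hat X_n;U_n)\ge I(U^r_n;U_n),\qquad I(\hat X_n;V_n)\ge I(U^r_n;V_n).
\end{align*}
Diagonalizing in $r$ gives $\hat X\preceq U$ and $\hat X\preceq V$, with $H(\hat X_n)=\mu_n$. The array $(X,\hat X)$ competes in the maximization, so $\sum_n\mu_n\le\sum_nH(X_n)$. Letting $r\to\infty$ in (\ref{eq:meet}) completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:two}]
Lemma \ref{lem:config} provides a balanced $X$ with $H(X)>0$. By Lemma \ref{lem:rules}(ii), $(N-1)H(X|X_n)\ge sH(X|X_n)$. If $s>N-1$, every component therefore determines $X$, and $s=N$. As $N-1$ and $N$ belong to $\Sigma_N$, we conclude that $s<N-1$.

Now suppose that $h=H(U|V)>0$, and that $H(U_n|V)=0$ outside a set $J$ of $N-2$ indices. Lemma \ref{lem:rules}(iii) gives $\sum_{n\in J}H(U_n|V)=sh$. So $s\le N-2$, and in particular $N\ge4$.

Fix $n\in J$, and apply Lemma \ref{lem:rules}(ii) with $D=(V,(U_j)_{j\ne n})$. It reads $H(U|D)\ge sH(U|D)$, so $H(U|D)=0$. Hence $h\le\sum_{j\in J\setminus\{n\}}H(U_j|V)$. Averaging over $n\in J$ gives $s\ge(N-2)/(N-3)$.

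Both $N-2$ and $(N-2)/(N-3)$ satisfy $\sigma^2-N\sigma+N\le0$. Thus $s$ lies in the interval in (\ref{eq:sigma}), contrary to $s\notin\Sigma_N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:split}]
We change $T$ in steps that each preserve one component, and show that the information which $E$ carries about $P$ stays the same.

Let $(T^0,E^0)=(T,E)$. Given $(T^j,E^j)$, use the contractivity of $T^j$ to choose $n\ne\ell$ with
\begin{align*}
I(T^0;T^j_n)\le\frac s{N-1}I(T^0;T^j).
\end{align*}
Let $(T^{j+1},E^{j+1})$ be a pseudo copy of $(T^j,E^j)$ over $(P,T^j_n,E^j_n)$. Then
\begin{align*}
I(T^{j+1};P,T^0,\ldots,T^j|T^j_n)\le I(T;P,E_n|T_n)=0 .
\end{align*}
By induction, for every $r$,
\begin{align}
I(P;T^0,\ldots,T^r)=0,\qquad I(T^0;T^r)\le\Big(\frac s{N-1}\Big)^rH(T).\label{eq:mix}
\end{align}

Temporarily add $D=(T^0,\ldots,T^r)$ to the context. Then $P$ is still contractive, and $E^j\preceq P$ for all $j$. By (\ref{eq:mix}) we have $I(E^j;D|T^j)=0$, so the entropies of $E^j$ and its components given $D$ equal those of $E$ given $T$. By Lemma \ref{lem:rules}(iii), each $E^j$ is balanced in this context. The arrays $E^j$ and $E^{j+1}$ share their $n$-th component, for the $n$ chosen at that step. Their $\ell$-th components are both equivalent to $P_\ell$. By Lemma \ref{lem:two} they determine each other.

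Back in the original context, we have shown $H(E^r|E^0,D)=H(E^0|E^r,D)=0$. The pair $(E^0,E^r)$ is determined by $(P,T^0,T^r)$, and $I(P;D)=0$. So the intermediate $T^j$ can be dropped:
\begin{align}
H(E^r|E,T,T^r)=H(E|E^r,T,T^r)=0 .\label{eq:ends}
\end{align}
The mutual information between $T^r$ and all the original arrays is at most $I(T^r;P,T,E)=I(T^r;T)$. This tends to zero by (\ref{eq:mix}), since $s<N-1$. Diagonalize, enlarge the context by $T^r$, and put $Y=E^r$. Then $Y\preceq P$. The entropies of $Y$ and its components are those of $E$ given $T$, so $Y$ is balanced. The remaining claims follow from (\ref{eq:ends}) and $T\preceq E$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:action}]
Take the arrays of Lemma \ref{lem:config}, labeled so that $H(A_1)>0$. Every array $X$ constructed below satisfies $X\preceq(A,T,B^1,\ldots,B^N)$, so all of them are jointly contractive.

Apply Lemma \ref{lem:meet} to $B^n$ and $(A,T)$, taking for $X^0$ the array with $A_n$ in position $n$ and constants elsewhere. This gives a balanced $P^n\preceq(A,T)$ with $I(P^n;T)=0$, such that $P^n_n$ and $A_n$ determine each other.

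Suppose that $H(P^1_n|P^n)=0$ for all $n$. Then $P^1\preceq A$ by Lemma \ref{lem:rules}(iii). The components of $A$ are independent, so $\sum_nH(P^1_n)=H(P^1)$. This is impossible, because $P^1$ is balanced, $s>1$ and $H(P^1)\ge H(A_1)>0$. After relabeling we may thus assume
\begin{align}
H(P^1_2|P^2)>0.\label{eq:moves}
\end{align}

Apply Lemma \ref{lem:meet} to $(P^1,T)$ and $(P^2,T)$, with
\begin{align*}
X^0=\big((P^2_1,T_1),\,(P^1_2,T_2),\,T_3,\ldots,T_N\big).
\end{align*}
This choice is allowed, since $P^2_1$ is determined by $(A_1,T_1)$ and hence by $(P^1_1,T_1)$, and likewise for $P^1_2$. Call the resulting balanced array $E$. Apply Lemma \ref{lem:split} to $(P^1,T,E)$ with $\ell=2$, and to $(P^2,T,E)$ with $\ell=1$. We get balanced arrays $Y\preceq P^1$ and $Y'\preceq P^2$ such that $(Y,T)$, $E$ and $(Y',T)$ determine each other. By Lemma \ref{lem:rules}(iii) they do so componentwise. Both $Y$ and $Y'$ have zero mutual information with $T$. Hence $H(Y)=H(E|T)=H(Y')$, and so $H(Y|Y')=H(Y'|Y)$.

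Finally, $H(P^1_2|Y,T)=0$ and $I(P_2^1,Y;T)=0$, so $H(P^1_2|Y)=0$. If $H(Y|Y')$ were zero, $P^2$ would determine $P^1_2$, contradicting (\ref{eq:moves}).
\end{proof}

\section{Proof of Lemmas \ref{lem:poly} and \ref{lem:hive}}\label{app:poly}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
Use pseudo copies to build a chain $Y^0,T^1,Y^1,\ldots,T^t,Y^t$. The triple $(Y^{j-1},T^j,Y^j)$ is distributed as $(Y,T,Y')$ for odd $j$ and as $(Y',T,Y)$ for even $j$, and it depends on the past only through $Y^{j-1}$. By Lemma \ref{lem:action}, the joint entropy of $Y^0,T^1,\ldots,T^t$ is the sum of their entropies, and $Y^t\preceq(Y^0,T^1,\ldots,T^t)$.

Given a finite list $\mathcal L$ of views, with repetitions allowed, assign its entries to distinct uniformly random positions in $\{1,\ldots,t\}$. Observe $Y^0$. At each assigned position $j$, observe $T^j$ only through the assigned channel. Observe every other $T^j$ in full. Let $f(\mathcal L)$ be the entropy of $Y^t$ given the observations, averaged over the assignment. Here the limit along the codes is taken first, and then a limit $t\to\infty$ along a fixed non-principal ultrafilter. Thus $f(\emptyset)=0$ and $f\le H(Y)$.

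Append a view $Z$ to $\mathcal L$, and let $j$ be its position. Let $V$ consist of $Y^t$ and all the observations except that at $j$. Those observations have zero mutual information with $T^j$, so
\begin{align}
f(\mathcal L,Z)-f(\mathcal L)=\lim_t\mathbb E\,I(V;T^j|Z),\label{eq:marginal}
\end{align}
where $Z$ is applied to $T^j$. The variable $V$ is a view of $T^j$ that does not depend on the choice of $Z$, and it is degraded when $\mathcal L$ grows. Hence $f$ is monotone and submodular.

For a finite set $\mathcal Z$ of views, let $\mathcal Z^b$ list each member $b$ times, and put
\begin{align*}
\varphi(\mathcal Z)=\lim_{b\to\infty}f(\mathcal Z^b).
\end{align*}
This increasing limit is a polymatroid.

(i) Let $\mathcal L=(Z_1^b,Z_2^b)$. By submodularity, appending $Z_1$ or $Z_2$ to $\mathcal L$ increases $f$ by at most $H(Y)/b$. By (\ref{eq:dom}) and (\ref{eq:marginal}), appending $b'$ copies of $Z$ increases it by at most $2\Lambda b'H(Y)/b$. Let $b\to\infty$ and then $b'\to\infty$. The equality $\varphi(T)=0$ is immediate.

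(ii) Hide only $T^j$. The observations determine $Y^{j-1}$ and make $Y^t$ equivalent to $Y^j$, and $T^{j+1},\ldots,T^t$ carry no information about the chain up to $Y^j$. So $\varphi(\circ)\ge f(\circ)=H(Y'|Y)>0$.

Next hide $b$ positions, and let $D$ denote the observations. Revealing the $n$-th components at those positions determines $Y^t_n$. Since $Y^t$ is balanced, Lemma \ref{lem:rules}(ii) gives
\begin{align*}
\sum_nH(Y^t|D,Y^t_n)=NH(Y^t|D)-\sum_nH(Y^t_n|D)\le(N-s)H(Y^t|D).
\end{align*}
Thus $\sum_nf(\{T_n\}^b)\le(N-s)f(\{\circ\}^b)$ for every $b$.

(iii) We have $\varphi(Z)\ge f(\{Z\}^b)\ge f(\{\circ\}^b)-bI(Z;T)$. Choose $b$ first and then $\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hive}]
A \emph{hive} of size $m$ is a real function $h$ on the nonnegative integer triples with sum $m$ that satisfies
\begin{align}
h(x+e_i)+h(x+e_j)\ge h(x+e_k)+h(x+e_i+e_j-e_k)\label{eq:rhombus}
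\end{align}
whenever $\{i,j,k\}=\{1,2,3\}$ and all four arguments are in the domain. We use the following theorem of Knutson and Tao \cite{kt1,kt2}. For every hive there are $m\times m$ Hermitian matrices $X,X'$ such that the spectra of $X$, $X'$ and $X+X'$ are the successive differences of $h$ along the sides from $me_1$ to $me_2$, from $me_2$ to $me_3$, and from $me_1$ to $me_3$, respectively.

\emph{Step 1: three weight vectors give a hive.} This is an instance of the conjugacy of discrete convex analysis \cite{murota}; compare also \cite{kamnitzer}. The Lov\'asz extension $G$ is monotone and sublinear. It satisfies $G(\xi+r)=G(\xi)+r$ for $r\in\mathbb R$, and $G(\xi\vee\zeta)+G(\xi\wedge\zeta)\le G(\xi)+G(\zeta)$. For $\xi_1,\xi_2,\xi_3\in\mathbb R^\Omega$ put
\begin{align*}
\Gamma(p)=G\big(\max_i(\xi_i+p_i)\big),\qquad h(x)=\inf_{p\in\mathbb R^3}\big[m\Gamma(p)-\langle p,x\rangle\big].
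\end{align*}
The function $\Gamma$ is submodular, and $h$ is finite because $h(x)\ge\sum_ix_iG(\xi_i)$.

Take trial points $p$ and $q$ for $h(x+e_i)$ and $h(x+e_j)$. Adding a constant to all coordinates of $q$ does not change its value, so assume $p_k=q_k$. Use $p\wedge q$ for $h(x+e_k)$ and $p\vee q$ for $h(x+e_i+e_j-e_k)$. The sum of the $\Gamma$ terms does not increase. The sum of the inner products changes from $\langle p+q,x\rangle+p_i+q_j$ to $\langle p+q,x\rangle+\max(p_i,q_i)+\max(p_j,q_j)$. This proves (\ref{eq:rhombus}).

On the side from $me_1$ to $me_2$ we have $h(m-j,j,0)=m\,b_{\xi_1,\xi_2}(j/m)$, where
\begin{align*}
b_{\xi,\zeta}(y)=\inf_{r\in\mathbb R}\big[G(\xi\vee(\zeta-r))+ry\big],\qquad0\le y\le1 .
\end{align*}
The other sides are analogous. The function $b_{\xi,\zeta}$ is concave, with $b_{\xi,\zeta}(0)=G(\xi)$. Call the successive differences of $m\,b_{\xi,\zeta}(j/m)$ the \emph{spectrum} of $(\xi,\zeta)$.

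\emph{Step 2: the polygon gives matrices.} Apply the theorem to the triples $(\omega_0,\omega_{n-1},\omega_n)$ in turn, conjugating by a unitary each time to match the previous partial sum. We obtain Hermitian $X_1,\ldots,X_N$ such that $X_n$ has the spectrum of $(\omega_{n-1},\omega_n)$, and $\sum_nX_n$ has that of $(\omega_0,\omega_0+\kappa)$. The latter means $\sum_nX_n=\kappa I$.

For $b=b_{\omega_{n-1},\omega_n}$ the infimum can be restricted to $0\le r\le\kappa$, so
\begin{align*}
b(y)=\min_{0\le r\le\kappa}\big[G(\omega_n-r\one_{\Omega_n})+ry\big].
\end{align*}
We read off three properties.
\begin{itemize}[itemsep=0pt]
\item The function $b$ is nondecreasing, so $X_n\ge0$.
\item Sublinearity gives $G(\omega_n-r\one_{\Omega_n})\ge G(\omega_n)-r\varphi(\Omega_n)$. So $b$ is constant for $y\ge\varphi(\Omega_n)$, and $X_n$ has rank at most $\lceil m\varphi(\Omega_n)\rceil$.
\item Taking $r=1$ and using (\ref{eq:flat}) gives $b(y)-b(0)\le\epsilon+y$. So $\tr(X_n-I)_+\le m\epsilon$.
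\end{itemize}
Let $\Pi_n$ be the projection onto the range of $X_n$. Then $X_n\le\Pi_n+(X_n-I)_+$, and therefore
\begin{align}
\tr\Big(\kappa I-\sum_n\Pi_n\Big)_+\le Nm\epsilon.\label{eq:trace}
\end{align}

\emph{Step 3: moving the spectrum into $\Sigma_N$.} Let $F$ be smooth and strictly convex, and within $\delta$ of $(\kappa-x)_+$ on $[0,N]$. Among projections $\Pi_n'$ with the same ranks as the $\Pi_n$, minimize $\tr F(\Xi)$, where $\Xi=\sum_n\Pi_n'$. Differentiating along unitary conjugations of $\Pi_n'$ shows that it commutes with $F'(\Xi)$. Since $F'$ is injective, it commutes with $\Xi$. Each eigenspace of $\Xi$ is thus invariant under all the $\Pi_n'$, so each eigenvalue belongs to $\Sigma_N$.

By (\ref{eq:trace}), the fraction of eigenvalues that are at most $\kappa_-$ is at most $(N\epsilon+2\delta)/(\kappa-\kappa_-)$. The others are at least $\kappa_+$. Hence
\begin{align*}
\sum_n\frac{\lceil m\varphi(\Omega_n)\rceil}m\ge\frac{\tr\Xi}m\ge\kappa_+\Big(1-\frac{N\epsilon+2\delta}{\kappa-\kappa_-}\Big).
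\end{align*}
Let $\delta\to0$ and $m\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

If either form of the theorem fails, then $(s,s/(s-1))$ is achievable, and Lemmas \ref{lem:rules}--\ref{lem:poly} apply. Put $\kappa_0=N-s$. Then $\kappa_0>1$ by Lemma \ref{lem:two}, and $\kappa_0\notin\Sigma_N$. Let $(\kappa_-,\kappa_+)$ be the gap of $\Sigma_N$ containing $\kappa_0$, and fix
\begin{align*}
1\le\kappa_-<\kappa<\kappa_1<\kappa_0<\kappa_+ .
\end{align*}
For views write $\rho(Z)=I(Z;T)$ and $\rho(Z|Z')=I(Z;T|Z')$. Since views are independent given $T$, the function $\rho$ is a polymatroid. The contractivity of $T$ says that
\begin{align}
\sum_n\rho(Z|T_n)\ge\kappa_0\,\rho(Z).\label{eq:contract}
\end{align}

\emph{Step 1: approximate common parts of views.} Fix $\Lambda>0$. Given $Z_1,Z_2$, let $Z=Z_1\sqcap Z_2$ be a view that maximizes
\begin{align*}
\rho(Z)-\Lambda\big[\rho(Z|Z_1)+\rho(Z|Z_2)\big].
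\end{align*}
The maximum is taken for each code before passing to the limit, and it exists as in (\ref{eq:max}). Comparing $Z$ with $(Z,V)$ shows that $Z$ is dominated by $Z_1,Z_2$. Comparing $Z$ with the constant view gives $\rho(Z|Z_1)+\rho(Z|Z_2)\le H(T)/\Lambda$. By submodularity,
\begin{align}
\rho(Z)\le\rho(Z_1)+\rho(Z_2)-\rho(Z_1,Z_2)+H(T)/\Lambda.\label{eq:common}
\end{align}

\emph{Step 2: a recursion.} Fix an integer $M$, and let $u_0=\lceil\kappa M\rceil$. Write each $i\in\{1,\ldots,MN\}$ as $i=(m(i)-1)N+n(i)$ with $1\le n(i)\le N$. Put $Z_{i,0}=\circ$ for all $i\ge0$, and $Z_{0,u}=T$ for $u\ge1$. For $i\ge1$ and $0\le u<u_0$ define
\begin{align*}
e_{i,u}=(T_{n(i)},Z_{i-1,u}),\qquad Z_{i,u+1}=Z_{i-1,u+1}\sqcap e_{i,u}.
\end{align*}
We claim that $\rho(Z_{MN,u_0})$ can be made arbitrarily small. Below, the constants in $O(1/\Lambda)$ may depend on $M$ but not on $\Lambda$. With $n=n(i)$, the bound (\ref{eq:common}) gives
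\begin{align*}
\rho(Z_{i,u})\le\rho(Z_{i-1,u})-\rho(Z_{i-1,u}|T_n)+\rho(Z_{i-1,u-1}|T_n)+O(1/\Lambda).
\end{align*}
Let $\Delta_i(u)=\sum_{u'=1}^u\rho(Z_{i,u'})$. Summing over the second index gives
\begin{align*}
\Delta_i(u)\le\Delta_{i-1}(u)-\rho(Z_{i-1,u}|T_{n(i)})+O(1/\Lambda).
\end{align*}
Since $\rho(Z_{j,u}|Z_{j-1,u})=O(1/\Lambda)$ for all $j$, we have $\rho(Z_{i-1,u}|T_n)\ge\rho(Z_{mN,u}|T_n)-O(1/\Lambda)$ whenever $i\le mN$. Sum over the $N$ indices $i$ with $m(i)=m$, and apply (\ref{eq:contract}) to $Z_{mN,u}$. As $\rho(Z_{mN,u})=\Delta_{mN}(u)-\Delta_{mN}(u-1)$, we get
\begin{align*}
(1+\kappa_0)\Delta_{mN}(u)\le\Delta_{(m-1)N}(u)+\kappa_0\Delta_{mN}(u-1)+O(1/\Lambda).
\end{align*}
Because $\kappa_1<\kappa_0$, there is $\gamma>1$ with $\gamma^{\kappa_1}+\kappa_0/\gamma\le1+\kappa_0$. Let $c_0=H(T)\sup_{u\ge0}u\gamma^{-u}$. Induction on $m$ and $u$ gives $\Delta_{mN}(u)\le c_0\gamma^{u-\kappa_1m}+O(1/\Lambda)$. In particular,
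\begin{align*}
\rho(Z_{MN,u_0})\le c_0\gamma^{1-(\kappa_1-\kappa)M}+O(1/\Lambda).
\end{align*}
Choosing first $M$ and then $\Lambda$ large proves the claim.

\emph{Step 3: the polygon.} Let $\varphi$ be the polymatroid of Lemma \ref{lem:poly}, and let $0<\eta<\varphi(\circ)$. By Step 2 and Lemma \ref{lem:poly}(iii), we can arrange that $\varphi(Z_{MN,u_0})\ge\varphi(\circ)-\eta$.

Let $\Omega$ be the set of all $e_{i,u}$, regarded as distinct elements, and let $\Omega_n$ consist of those with $n(i)=n$. Lemma \ref{lem:poly}(i) yields the following.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Every view is spanned by $\circ$.
\item The element $e_{i,u}$ is spanned by $T_{n(i)}$ alone, and also by $Z_{i-1,u}$ alone.
\item For $u\ge1$, the view $Z_{i,u}$ is spanned by $\{e_{i',u-1}:i'\le i\}$. This follows by induction on $i$.
\end{enumerate}
Together with Lemma \ref{lem:poly}(ii), these give
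\begin{align}
\varphi(\circ)-\eta\le\varphi(\Omega)\le\varphi(\circ),\qquad\sum_n\varphi(\Omega_n)\le\kappa_0\,\varphi(\circ).\label{eq:ranks}
\end{align}

Put $\omega_0(e_{i,u})=u+1-\kappa\,m(i)$, and define $\omega_n$ as in Lemma \ref{lem:hive}. Fix $n$, and write $\xi=\omega_{n-1}$ and $\xi'=\xi+(\kappa-1)\one_{\Omega_n}$. We compare the level sets of $\xi$ and $\xi'$.

First let $\tau>0$. An element of $\{\xi'\ge\tau\}\setminus\{\xi\ge\tau\}$ is some $e_{i,u}\in\Omega_n$ with $u-\kappa(m(i)-1)\ge\tau$. Then $u\ge1$, so by (b) and (c) it is spanned by the $e_{i',u-1}$ with $i'<i$. For each such $i'$, either $m(i')<m(i)$, or $m(i')=m(i)$ and $n(i')<n$. In both cases $\xi(e_{i',u-1})\ge u-\kappa(m(i)-1)\ge\tau$. Therefore $\varphi(\{\xi'\ge\tau\})=\varphi(\{\xi\ge\tau\})$.

Now let $\tau\le0$. The set $\{\xi\ge\tau\}$ contains every $e_{i,u_0-1}$, so by (c) its rank is at least $\varphi(\Omega)-\eta$. Since $\xi'\le\xi+\kappa-1$,
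\begin{align*}
\int_{-\infty}^0\big[\varphi(\{\xi'\ge\tau\})-\varphi(\{\xi\ge\tau\})\big]d\tau\le\int_{1-\kappa}^0\big[\varphi(\Omega)-\varphi(\{\xi\ge\tau\})\big]d\tau\le(\kappa-1)\eta .
\end{align*}

Thus the normalized polymatroid $\varphi/\varphi(\Omega)$ satisfies (\ref{eq:flat}) with $\epsilon=(\kappa-1)\eta/(\varphi(\circ)-\eta)$. Lemma \ref{lem:hive} and (\ref{eq:ranks}) give
\begin{align*}
\frac{\kappa_0\,\varphi(\circ)}{\varphi(\circ)-\eta}\ge\kappa_+\Big(1-\frac{N\epsilon}{\kappa-\kappa_-}\Big).
\end{align*}
The number $\varphi(\circ)>0$ does not depend on $\eta$. Letting $\eta\to0$ gives $\kappa_0\ge\kappa_+$, a contradiction. \qed

\end{document}
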